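# A Short Convergence Proof for Distributed Actor–Critic Algorithms Over Directed Graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*— Dai, Yu, Wang, and Baldi gave convergence theorems for two distributed actor–critic (AC) algorithms, one with a fixed row stochastic weight matrix and one with time-varying push-sum weights. This article gives one elementary proof for both algorithms. Time is divided into blocks on which martingale noise averages out. On these blocks, the temporal difference (TD) matrix is negative definite however the policy moves, so a single estimate for linear recursions gives both boundedness and convergence. No stochastic approximation or consensus theorem is imported. The assertions about the critic are proved under the original assumptions and extended to a moving policy. The assertion about the actor is false as printed, as two examples show. We prove it under the hypotheses of the Kushner–Clark theorem on which it was based, including an omitted attraction condition that is also necessary.**

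***Index Terms*— Block averaging, directed graph, distributed actor–critic (AC) algorithm, multiagent reinforcement learning (MARL), push-sum protocol.**

## I. Introduction

In cooperative multiagent reinforcement learning (MARL), agents with private rewards seek to maximize their average return while communicating only with their neighbors. Zhang *et al.* [2] developed distributed actor–critic (AC) algorithms for this problem over undirected graphs. Dai *et al.* [1] treated directed graphs, using a reweighted temporal difference (TD) error for a fixed topology and the push-sum protocol for changing topologies.

The main results of [1] are its Theorems 1 and 2, one for each algorithm. They assert that the critics converge to the centralized TD solution for every fixed policy, and that the actors converge to an asymptotically stable equilibrium of a projected ordinary differential equation (ODE). The proofs refer to [2] for the boundedness of the critics and for the analysis of the actors. They also use stability and convergence theorems for stochastic approximation with Markov noise [3], two different consensus estimates [4], [5], and the Kushner–Clark lemma [6]. We know of no other proof of these theorems.

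Several works address parts of the problem. Lin *et al.* [7] studied distributed linear stochastic approximation over directed graphs, with a fixed Markov chain and nonincreasing stepsizes. Both [1] and [7] use the fact that a weighted network average follows a single-agent recursion, and so do we. A running actor creates a further difficulty: the usual bound on the critic needs a slowly varying policy, while the speed of the policy depends on the size of the critic. Konda and Tsitsiklis [8] avoided this circularity by damping the actor when the critic is large. Mahadevan *et al.* [9] proved two-timescale stability through rescaled ODEs, for noise with a fixed stationary distribution. Liu *et al.* [10] bounded linear Q-learning under a changing policy by using a strengthened Lipschitz condition.

Block arguments and sample-path arguments are classical in stochastic approximation [11], [12]. The method closest to ours is that of Qian *et al.* [13], formalized in [14], which uses blocks of vanishing length. It treats stepsizes of order $t^{-\nu}$ with $\nu\in(2/3,1]$ and a logarithmic variant, whereas [1] allows general stepsizes. We also use the negative definiteness of the stationary TD matrix [15] and its expression as a Dirichlet form [16], [17].

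The simplification comes from three steps.

1) The blocks are defined from the tails of the series of squared stepsizes. A one-line variance computation then controls all the noise, without a Poisson equation, a mixing rate, or a supermartingale theorem.
2) The Dirichlet identity is applied to the observed transitions, where it telescopes. This bounds the critic however fast the policy changes and removes the circularity.
3) The network average is bounded before the individual agents are. Consensus then follows from one contraction inequality, which is the same for both algorithms.

The assertions of [1] about the critic are obtained in full. Its assertion about the actor cannot be proved literally, because [1, Lemma 13] quotes the Kushner–Clark theorem without its domain-of-attraction hypothesis. Theorem 2 below restores that hypothesis and makes the regularity of the constraint set explicit.

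Section II proves three elementary lemmas. Sections III and IV recall the problem and the algorithms. Section V proves convergence, Section VI gives the counterexamples, and Section VII concludes. The Appendix proves the form of the Kushner–Clark lemma that we need.

We write $\|\cdot\|$ for the Euclidean or induced norm, $\mathbf 1$ for the all-ones vector, and $\mathbb I$ for an indicator. Inequalities between vectors or matrices are entrywise. Constants in $O(\cdot)$ and $o(\cdot)$ may depend on the sample path, and "a.s." means almost surely.

## II. Preliminaries

### A. Preliminaries on Graph Theory

A weight matrix of a directed graph on $\{1,\dots,N\}$ is a nonnegative matrix $[c_{ij}]$ with $c_{ij}>0$ exactly when $i=j$ or $j$ sends to $i$. A sequence of graphs is *uniformly strongly connected* if, for some $B$, its union over each window $[kB,(k+1)B)$ is strongly connected. For a probability vector $q>0$ and a matrix $E$ with rows $E_1,\dots,E_N$, put $\|E\|_q=\sum_iq_i\|E_i\|$. The first lemma is Doeblin's argument.

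*Lemma 1:* Let $C_t$ be weight matrices of a uniformly strongly connected sequence, with positive entries bounded away from zero and $q^\top C_t=q^\top$. There are $L\ge1$ and $\eta\in(0,1)$ such that every product $\Pi=C_{t+L-1}\cdots C_t$ has all entries at least $\eta$, and

$$\|\Pi E\|_q\le(1-\eta)\|E\|_q\quad\text{whenever }q^\top E=0.\tag{1}$$

*Proof:* The set of nodes reached from a given node never shrinks, and it grows in each complete window until it contains all nodes. Hence $L=NB$ gives the first claim. The matrix $M=\Pi-\eta\mathbf 1q^\top$ is nonnegative and satisfies $q^\top M=(1-\eta)q^\top$ and $ME=\Pi E$. The triangle inequality gives (1). ∎

### B. Preliminaries on Block Averages

Let $\gamma_t>0$ be deterministic, with $\sum_t\gamma_t=\infty$ and $\sum_t\gamma_t^2<\infty$. Set $n_0=0$. Given $n_k$, put $\rho_k=\sum_{t\ge n_k}\gamma_t^2$, and let $n_{k+1}$ be the first integer for which

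$$h_k:=\sum_{n_k\le t<n_{k+1}}\gamma_t\ \ge\ \rho_k^{1/4}.$$

We call the intervals $[n_k,n_{k+1})$ the *$\gamma$-blocks*. For $t\ge n_k$, we have $\gamma_t\le\rho_k^{1/2}\le h_k^2$. Consequently $h_k\le\rho_k^{1/4}+\rho_k^{1/2}\to0$, while $\sum_kh_k=\infty$. The block average of a sequence $u_t$ is

$$\langle u_t\rangle_k=\frac1{h_k}\sum_{n_k\le t<n_{k+1}}\gamma_tu_t.\tag{2}$$

*Lemma 2:*

1) If $M_t$ is a martingale difference sequence bounded by a deterministic constant, then $\langle M_t\rangle_k\to0$ a.s.
2) If $\gamma_{t+1}/\gamma_t\to1$ and $u_t$ is bounded, then $\langle u_{t+1}-u_t\rangle_k\to0$.

*Proof:* For 1), assume $\|M_t\|\le1$. By orthogonality,

$$\mathbb E\sum_k\|\langle M_t\rangle_k\|^2\le\sum_k\frac{\rho_k-\rho_{k+1}}{\sqrt{\rho_k}}\le2\sum_k\big(\sqrt{\rho_k}-\sqrt{\rho_{k+1}}\big)<\infty.$$

For 2), write $\gamma_t(u_{t+1}-u_t)=\gamma_{t+1}u_{t+1}-\gamma_tu_t+o(\gamma_t)$. The sum over block $k$ is $O(h_k^2)+o(h_k)$. ∎

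*Lemma 3:* Let $H_t$ and $b_t$ be bounded, and let

$$z_{t+1}=z_t+\gamma_t(H_tz_t+b_t).\tag{3}$$

Suppose that, for some $c>0$ and all large $k$, we have $v^\top\langle H_t\rangle_kv\le-c\|v\|^2$ for all $v$. Then $z_t$ is bounded. If also $\langle b_t\rangle_k\to0$, then $z_t\to0$.

*Proof:* One step multiplies $1+\|z_t\|$ by at most $1+O(\gamma_t)$. Hence $z_t-z_{n_k}=O(h_k)(1+\|z_{n_k}\|)$ throughout block $k$, and summing (3) gives

$$z_{n_{k+1}}=(I+h_k\langle H_t\rangle_k)z_{n_k}+h_k\langle b_t\rangle_k+O(h_k^2)(1+\|z_{n_k}\|).$$

By hypothesis, $\|I+h_k\langle H_t\rangle_k\|\le1-ch_k+O(h_k^2)$. Thus, for any $\ell>\limsup_k\|\langle b_t\rangle_k\|$ and all large $k$,

$$\|z_{n_{k+1}}\|-2\ell/c\le(1-ch_k/2)\big(\|z_{n_k}\|-2\ell/c\big).$$

Since $\sum_kh_k=\infty$, we obtain $\limsup_k\|z_{n_k}\|\le2\ell/c$. The estimate within blocks then gives $\limsup_t\|z_t\|\le2\ell/c$. ∎

## III. Problem Setup

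There are $N$ agents, a finite state space $\mathcal S$, and a finite joint action space $\mathcal A=\prod_i\mathcal A^i$. Agent $i$ has a policy $\pi^i_{\theta^i}(s,a^i)$ whose parameter lies in a compact set $\Theta^i$. Put $\Theta=\prod_i\Theta^i$ and $\pi_\theta=\prod_i\pi^i_{\theta^i}$. On state–action pairs $y=(s,a)$, the policy induces the transition matrix

$$P_\theta(y,y')=P(s'|s,a)\,\pi_\theta(s',a').$$

All agents observe $Y_t=(s_t,a_t)$, and only agent $i$ observes the reward $r^i_{t+1}$. If $\mathcal F_t$ denotes the history up to time $t$, then

$$\mathbb P(Y_{t+1}=y'|\mathcal F_t)=P_{\theta_t}(Y_t,y'),\qquad\mathbb E[r^i_{t+1}|\mathcal F_t]=R^i(Y_t).\tag{4}$$

The assumptions below are those of [1], with the same numbers.

*Assumption 1:* Each $\pi^i_{\theta^i}(s,a^i)$ is continuously differentiable in $\theta^i$ and positive on $\Theta^i$. Each $P_\theta$, $\theta\in\Theta$, is irreducible and aperiodic.

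Let the row vector $\nu_\theta$ be the stationary distribution of $P_\theta$. Write $\bar r_t$ and $\bar R$ for the arithmetic means of $r^i_t$ and $R^i$ over the agents. The globally averaged return is $J(\theta)=\sum_y\nu_\theta(y)\bar R(y)$.

## IV. Distributed AC Algorithms

Agent $i$ approximates the action value by $\phi(y)^\top w^i$, where $\phi(y)\in\mathbb R^K$. Put $\phi_t=\phi(Y_t)$. We abbreviate the stepsizes $\beta_{w,t}$ and $\beta_{\theta,t}$ of [1] to $\beta_t$ and $\alpha_t$. Both algorithms use

$$\mu^i_{t+1}=\mu^i_t+\beta_t(r^i_{t+1}-\mu^i_t),\tag{5}$$

$$\theta^i_{t+1}=\Gamma^i\big(\theta^i_t+\alpha_tG^i(\theta_t,w^i_t,Y_t)\big).\tag{6}$$

Here $\Gamma^i$ selects a nearest point of $\Theta^i$, and $G^i$ is the local advantage multiplied by the score:

$$G^i(\theta,w,y)=\Big[\Big(\phi(s,a)-\sum_{b\in\mathcal A^i}\pi^i_{\theta^i}(s,b)\phi(s,b,a^{-i})\Big)^{\!\top}w\Big]\nabla_{\theta^i}\log\pi^i_{\theta^i}(s,a^i).$$

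For a *fixed policy*, (6) is replaced by $\theta_t\equiv\theta$. Both TD errors have the form

$$\delta^i_t=\lambda^i_t(r^i_{t+1}-\mu^i_t)+(\phi_{t+1}-\phi_t)^\top x^i_t,\tag{7}$$

with $\lambda^i_t$ and $x^i_t$ specified next.

### A. Directed Graph With Fixed Topology

*Assumption 2:* $C=[c_{ij}]$ is a row stochastic weight matrix of a strongly connected graph.

Algorithm 1 takes $x^i_t=w^i_t$ and

$$\lambda^i_t=\frac1{N(C^t)_{ii}},\qquad x^i_{t+1}=\sum_jc_{ij}\big(x^j_t+\beta_t\delta^j_t\phi_t\big).\tag{8}$$

Agent $i$ computes the $i$th row of $C^t$ by local averaging. We read the superscript $i$ in the summand of [1, eq. (8d)] as the intended $j$.

### B. Directed Graphs With Changing Topologies

*Assumption 3:* The graphs are uniformly strongly connected. Their weight matrices $C_t=[c_{ij}(t)]$ are column stochastic, with nonzero entries $c_{ij}(t)=1/d_j(t)$, where $d_j(t)$ counts the out-neighbors of $j$, including $j$.

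Algorithm 2 takes $\lambda^i_t=1$, $o^i_0=1$, $o_{t+1}=C_to_t$, and

$$x^i_{t+1}=\sum_jc_{ij}(t)x^j_t+\beta_t\delta^i_t\phi_t,\qquad w^i_{t+1}=\frac1{o^i_{t+1}}\sum_jc_{ij}(t)x^j_t.\tag{9}$$

This $x^i_t$ is called $\tilde w^i_t$ in [1].

## V. Theoretical Results

*Assumption 4:* The rewards are uniformly bounded.

*Assumption 5:* The matrix $\Phi$ with rows $\phi(y)^\top$ has full column rank, and $\mathbf 1$ is not in its range.

*Assumption 6:* The deterministic sequences $\alpha_t,\beta_t>0$ have infinite sums and finite sums of squares. Moreover, $\alpha_t=o(\beta_t)$ and $\beta_{t+1}/\beta_t\to1$.

Throughout this section, Assumptions 1 and 4–6 hold, and we run either Algorithm 1 under Assumption 2 or Algorithm 2 under Assumption 3. Assumption 7 of [1], that $\Theta$ contains a local minimum of $J$, is not needed.

With $D_\theta=\operatorname{diag}(\nu_\theta)$, the target $w_\theta$ of the critic is defined by

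$$\Phi^\top D_\theta\big[\bar R-J(\theta)\mathbf 1+(P_\theta-I)\Phi w_\theta\big]=0.\tag{10}$$

Let $\underline P$ be the entrywise minimum of $P_\theta$ over $\Theta$. By compactness and Assumption 1, it has the same positive entries as every $P_\theta$. Hence some power of $\underline P$ is positive.

### A. Convergence of the Critic

The first lemma is a finite-state form of the occupation measure argument in [3].

*Lemma 4:* For the $\gamma$-blocks of any sequence as in Section II-B, the following hold a.s.

1) There is $\kappa>0$ such that $\langle\mathbb I_{\{Y_t=y\}}\rangle_k\ge\kappa$ for all $y$ and all large $k$.
2) Let $f(\theta,y)$ be continuous in $\theta$ and *centered*, that is, $\sum_y\nu_\theta(y)f(\theta,y)=0$ for every $\theta$. If $\theta_{t+1}-\theta_t=O(\gamma_t)$, then $\langle f(\theta_t,Y_t)\rangle_k\to0$.

*Proof:* Let $\chi_t$ be the row vector with entries $\mathbb I_{\{Y_t=y\}}$. By (4), $\chi_{t+1}-\chi_tP_{\theta_t}$ is a bounded martingale difference sequence. Applying Lemma 2 to each of its time shifts gives, a.s. for every $l\ge0$,

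$$\langle\chi_{t-l}\rangle_k=\langle\chi_{t-l-1}P_{\theta_{t-l-1}}\rangle_k+o(1).\tag{11}$$

Iterating $m$ times yields $\langle\chi_t\rangle_k\ge\langle\chi_{t-m}\rangle_k\underline P^m+o(1)$. Since $\langle\chi_{t-m}\rangle_k$ is a probability vector, choosing $m$ with $\underline P^m>0$ proves 1).

For 2), by compactness it suffices to consider a subsequence along which $\theta_{n_k}\to\theta$. For each fixed $l$, we then have $\theta_{t-l}\to\theta$ uniformly over $t$ in block $k$, since $h_k\to0$ and $\gamma_t\to0$. Thus (11) gives

$$\langle\chi_t\rangle_k=\langle\chi_{t-m}\rangle_kP_\theta^m+o(1)$$

for every $m$. As $P_\theta^m\to\mathbf 1\nu_\theta$, it follows that $\langle\chi_t\rangle_k\to\nu_\theta$. Hence $\langle f(\theta_t,Y_t)\rangle_k\to\sum_y\nu_\theta(y)f(\theta,y)=0$. ∎

From now on, $H(y,y')=\phi(y)(\phi(y')-\phi(y))^\top$ and $H_t=H(Y_t,Y_{t+1})$.

*Lemma 5:*

1) Equation (10) has a unique solution, and $\nu_\theta$, $J(\theta)$, and $w_\theta$ are Lipschitz on $\Theta$.
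2) A.s., $H_t$ satisfies the hypothesis of Lemma 3 on the $\beta$-blocks.

*Proof:* For $v\in\mathbb R^K$ and $Q=\Phi v$,

$$2v^\top H(y,y')v=Q(y')^2-Q(y)^2-\big(Q(y')-Q(y)\big)^2.\tag{12}$$

The quadratic form $\mathcal D(v)=\sum_{y,y'}\underline P(y,y')(Q(y')-Q(y))^2$ is positive definite. Indeed, if it vanishes, then $Q$ is constant by irreducibility, so $v=0$ by Assumption 5.

For 1), average (12) with weights $\nu_\theta(y)P_\theta(y,y')$. The first two terms cancel, leaving

$$2v^\top\Phi^\top D_\theta(P_\theta-I)\Phi v\le-\min_y\nu_\theta(y)\,\mathcal D(v).$$

Thus (10) is nonsingular. By irreducibility, so is the system $\nu_\theta(I-P_\theta+\mathbf 1\mathbf 1^\top)=\mathbf 1^\top$. Cramer's rule shows that $\nu_\theta$, $J(\theta)$, and $w_\theta$ are locally Lipschitz, hence Lipschitz on the compact set $\Theta$.

For 2), average (12) over the transitions observed in block $k$. The first two terms contribute $o(1)\|v\|^2$, by Lemma 2 with $u_t=\phi_t\phi_t^\top$. By Lemma 2 and part 1) of Lemma 4, the pair $(y,y')$ has weight

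$$\langle\mathbb I_{\{Y_t=y,Y_{t+1}=y'\}}\rangle_k=\langle\mathbb I_{\{Y_t=y\}}P_{\theta_t}(y,y')\rangle_k+o(1)\ge\kappa\underline P(y,y')+o(1).$$

Therefore $2v^\top\langle H_t\rangle_kv\le-\kappa\mathcal D(v)+o(1)\|v\|^2$, uniformly in $v$. ∎

No bound on $\theta_{t+1}-\theta_t$ was used in Lemma 5. We can therefore bound the critics before knowing anything about the actors.

For Algorithm 1, let $q$ be the stationary probability vector of $C$, and put $C_t=C$ and $o_t=\mathbf 1$. For Algorithm 2, let $q=\mathbf 1/N$. In both cases,

$$q>0,\qquad q^\top C_t=q^\top,\qquad o_{t+1}=C_to_t,\qquad q^\top o_t=1.$$

In particular, Lemma 1 applies, and the positive vectors $o_t$ are bounded. Put $\bar w_t=\sum_iq_ix^i_t$ and $\bar\mu_t=N^{-1}\sum_i\mu^i_t$.

*Lemma 6:* A.s., $\mu^i_t$ and $\bar w_t$ are bounded, $w^i_t-\bar w_t\to0$ for every $i$, and

$$\bar w_{t+1}=\bar w_t+\beta_t\big[H_t\bar w_t+(\bar r_{t+1}-\bar\mu_t)\phi_t+o(1)\big].\tag{13}$$

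*Proof:* Lemma 3 applied to (5), with coefficient $-1$, shows that $\mu^i_t$ is bounded. For Algorithm 1, (1) gives $C^t-\mathbf 1q^\top=C^t(I-\mathbf 1q^\top)\to0$. Hence $q_i\lambda^i_t\to1/N$ for both algorithms. Taking the $q$-weighted sum in (8) or (9) yields (13). Lemmas 3 and 5 now show that $\bar w_t$ is bounded.

Let $X_t$ have rows $(x^i_t)^\top$, and put $E_t=X_t-o_t\bar w_t^\top$, so that $q^\top E_t=0$. Both algorithms satisfy $X_{t+1}=C_tX_t+O(\beta_t)(1+\|X_t\|_q)$. Since $\bar w_t$ is bounded and has increments $O(\beta_t)$,

$$E_{t+1}=C_tE_t+O(\beta_t)(1+\|E_t\|_q).$$

Iterating $L$ times and using (1), we obtain

$$\|E_{t+L}\|_q\le(1-\eta+o(1))\|E_t\|_q+o(1).$$

Thus $E_t\to0$, which is the claim for Algorithm 1. For Algorithm 2, $(w^i_{t+1}-\bar w_t)^\top$ is the $i$th row of $C_tE_t$ divided by $o^i_{t+1}$. By Lemma 1, $o^i_t\ge\eta$ for $t\ge L$. Since $\bar w_{t+1}-\bar w_t\to0$, the claim follows. ∎

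*Theorem 1:* For either algorithm and any fixed policy $\pi_\theta$, we have $\bar\mu_t\to J(\theta)$ and $w^i_t\to w_\theta$ a.s. for every $i$, where $w_\theta$ is the unique solution of (10). If the policy is updated by (6), then $\bar\mu_t-J(\theta_t)\to0$ and $w^i_t-w_{\theta_t}\to0$ a.s.

*Proof:* By Lemma 6, the directions $G^i(\theta_t,w^i_t,Y_t)$ are bounded. A nearest-point map satisfies $\|\Gamma^i(\theta^i+u)-\theta^i\|\le2\|u\|$ for $\theta^i\in\Theta^i$. Whether the policy is fixed or updated, we therefore have

$$\theta_{t+1}-\theta_t=O(\alpha_t)=o(\beta_t).\tag{14}$$

By Lemma 5, the increments of $J(\theta_t)$ and $w_{\theta_t}$ are also $o(\beta_t)$. We apply Lemma 3 twice on the $\beta$-blocks.

First, $z_t=\bar\mu_t-J(\theta_t)$ satisfies (3) with coefficient $-1$ and

$$b_t=\bar r_{t+1}-J(\theta_t)+o(1).$$

Up to $o(1)$ and a uniformly bounded martingale difference, $b_t$ is the centered function $\bar R(y)-J(\theta)$ evaluated at $(\theta_t,Y_t)$. Lemmas 2 and 4 give $\langle b_t\rangle_k\to0$, so $z_t\to0$.

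Next, by (13) and the limit just proved, $z_t=\bar w_t-w_{\theta_t}$ satisfies (3) with coefficient $H_t$ and

$$b_t=(\bar r_{t+1}-J(\theta_t))\phi_t+H_tw_{\theta_t}+o(1).$$

Up to $o(1)$ and a uniformly bounded martingale difference, $b_t$ equals $f(\theta_t,Y_t)$, where

$$f(\theta,y)=\phi(y)\big[\bar R-J(\theta)\mathbf 1+(P_\theta-I)\Phi w_\theta\big](y).$$

Equation (10) says exactly that $f$ is centered. Hence $z_t\to0$ again, and Lemma 6 transfers the limit to each $w^i_t$. ∎

### B. Convergence of the Actor

Put $g^i(\theta)=\sum_y\nu_\theta(y)G^i(\theta,w_\theta,y)$, $g=(g^i)_i$, and $\Gamma=(\Gamma^i)_i$. By Lemma 5, $g$ is continuous. The ODE of [1, eq. (24)] is

$$\dot\theta=\hat\Gamma(g(\theta)):=\lim_{\eta\downarrow0}\frac{\Gamma(\theta+\eta g(\theta))-\theta}{\eta}.\tag{15}$$

A *solution* is a locally absolutely continuous path $[0,\infty)\to\Theta$ satisfying (15) almost everywhere. A compact set $\mathcal K\subseteq\Theta$ is *asymptotically stable* if, for every $\varepsilon>0$, there is $\delta\in(0,\varepsilon]$ such that all solutions starting at distance at most $\delta$ from $\mathcal K$ stay within $\varepsilon$ of it and tend to it. Its *domain of attraction* consists of the points from which all solutions tend to $\mathcal K$.

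As in [6], the projected ODE requires some regularity of $\Theta$, which is tacit in [1]. A vector $u$ is *tangent* at $x\in\Theta$ if $u=\lim_j(x_j-x)/\eta_j$ for some $x_j\in\Theta$ and $\eta_j\downarrow0$. We call $\Theta$ *regular* if, for all such $x,u$ and every $\varepsilon>0$,

$$u^\top(z-\Gamma(z))\le\varepsilon\|z-\Gamma(z)\|\quad\text{for all }z\text{ sufficiently close to }x.\tag{16}$$

*Remark 1:* This is a form of Clarke regularity, and it is preserved by products. Convex sets are regular, because $(x_j-x)^\top(z-\Gamma(z))\le\|\Gamma(z)-x\|\,\|z-\Gamma(z)\|$. By the Bunt–Motzkin theorem, this covers every compact set onto which the projection is unique. The constraint sets of [6] are also regular. These are given by finitely many $C^1$ inequalities $F_l\le0$ with linearly independent active gradients. There, $z-\Gamma(z)$ is a nonnegative combination of the vectors $\nabla F_l(\Gamma(z))$ with $l$ active at $x$, the coefficients are $O(\|z-\Gamma(z)\|)$, and $u^\top\nabla F_l(x)\le0$.

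*Theorem 2:* Let $\Theta$ be regular, and let $\Lambda$ be the set of limit points of the sequence $\theta_t$ generated by either algorithm. The following hold a.s.

1) From every point of $\Lambda$ starts a solution of (15) that remains in $\Lambda$.
2) If $\Lambda$ meets the domain of attraction of a compact asymptotically stable set $\mathcal K$, then $\operatorname{dist}(\theta_t,\mathcal K)\to0$.

In particular, if every solution of (15) tends to an asymptotically stable equilibrium, then a.s. $\theta_t$ converges to one such equilibrium $\theta_\infty$, and $w^i_t\to w_{\theta_\infty}$ for every $i$.

*Proof:* Put $G_t=(G^i(\theta_t,w^i_t,Y_t))_i$, a bounded sequence. By Theorem 1, replacing $w^i_t$ by $w_{\theta_t}$ changes $G_t$ by $o(1)$. The functions $G^i(\theta,w_\theta,y)-g^i(\theta)$ are continuous and centered. By (14), Lemma 4 applies on the $\alpha$-blocks and gives

$$\langle G_t-g(\theta_t)\rangle_k\to0.\tag{17}$$

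The deterministic Lemma 7 of the Appendix now gives 1) and 2). Under the last hypothesis, 1) shows that the nonempty closed set $\Lambda$ contains an asymptotically stable equilibrium $\theta_\infty$. Apply 2) with $\mathcal K=\{\theta_\infty\}$, and then Theorem 1. ∎

*Remark 2:* By Theorem 2, $\theta_t$ converges to an asymptotically stable equilibrium if and only if it has a limit point in the domain of attraction of one. Thus the theorem yields the conclusion of [1] on almost every sample path on which that conclusion is true.

## VI. Case Study

The following examples satisfy all the assumptions of [1], yet the actor does not converge to an asymptotically stable equilibrium. Each has one agent and one state, so it applies to both algorithms. In this setting, (10) and the definition of $g$ reduce to

$$\operatorname{Cov}_\theta(\phi)\,w_\theta=\operatorname{Cov}_\theta(\phi,r),\qquad g(\theta)=\sum_a\nabla\pi_\theta(a)\,\phi(a)^\top w_\theta.$$

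### A. An Actor That Stays at an Unstable Equilibrium

Take $\mathcal A=\{0,1\}$, $\phi(a)=r(a)=a$, $\Theta=[-1,1]$, and $\pi_\theta(1)=(1+\theta^2)/3$. Then $w_\theta=1$ and $g(\theta)=2\theta/3$, so the asymptotically stable equilibria are $\pm1$. The score vanishes at $\theta=0$. Hence $\theta_0=0$ gives $\theta_t=0$ for all $t$.

### B. An Actor That Converges From No Initial Point

Take the eight actions $(u,\sigma)$ with $u\in\{(\pm1,0)^\top,(0,\pm1)^\top\}$ and $\sigma=\pm1$. Let $\phi=u$ and $r=\sigma$. For $\|\theta\|\le1/2$, put $\theta^\perp=(-\theta_2,\theta_1)^\top$ and

$$\pi_\theta(u,\sigma)=\tfrac18\big(1+u^\top\theta+\sigma u^\top\theta^\perp\big)>0.$$

Direct summation gives

$$\mathbb E_\theta\phi=\theta/2,\quad\mathbb E_\theta r=0,\quad\operatorname{Cov}_\theta(\phi)=I/2-\theta\theta^\top/4,\quad\operatorname{Cov}_\theta(\phi,r)=\theta^\perp/2.$$

Therefore $w_\theta=\theta^\perp$ and $g(\theta)=\theta^\perp/2$.

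If $\Theta$ is the disk $\|\theta\|\le1/2$, then (15) is a rotation and has no asymptotically stable equilibrium. If $\Theta$ is the regular annulus $1/4\le\|\theta\|\le1/2$, then Theorem 2 shows that $\Lambda$ contains a whole circle. In that case, $\theta_t$ a.s. fails to converge, from every initial point.

## VII. Conclusion

The convergence of both critics in [1] follows from a variance bound on blocks, the identity (12), the contraction (1), and one estimate for linear recursions. The same argument covers a running actor. For a regular parameter set, the actor converges to an asymptotically stable equilibrium exactly when the attraction condition of Remark 2 holds, and the assumptions of [1] do not imply that condition. It would be useful to find checkable conditions on the features and policies that do.

## Appendix: Kushner–Clark Lemma

The following version of the result of [6] is proved by the usual compactness method.

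*Lemma 7:* Let $\Theta$ be compact and regular, $g$ continuous, and $G_t$ bounded. If $\theta_{t+1}=\Gamma(\theta_t+\alpha_tG_t)$ and (17) holds on the $\alpha$-blocks, then assertions 1) and 2) of Theorem 2 hold.

*Proof:* Let $\bar\theta(\cdot)$ interpolate the points $\theta_t$ linearly at the times $\tau_t=\sum_{l<t}\alpha_l$. It is bounded and Lipschitz. By the Arzelà–Ascoli theorem, every sequence $T_j\to\infty$ has a subsequence along which $\bar\theta(T_j+\cdot)$ converges locally uniformly to a Lipschitz path $\vartheta$ in $\Lambda$. We first show that $\vartheta$ solves (15).

Fix $\tau>0$ at which $\vartheta$ is differentiable, and put $x=\vartheta(\tau)$, $d=\dot\vartheta(\tau)$, and $\xi=g(x)-d$. For $z_t=\theta_t+\alpha_tG_t$, we have

$$z_t-\Gamma(z_t)=\alpha_tG_t-(\theta_{t+1}-\theta_t),\qquad\|z_t-\Gamma(z_t)\|\le\alpha_t\|G_t\|.$$

Sum over the indices $t$ with $\tau_t-T_j\in[\tau,\tau+\eta)$. These form complete blocks and at most two partial blocks, whose lengths tend to zero. By (17),

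$$\lim_j\sum_t\big(z_t-\Gamma(z_t)\big)=\int_\tau^{\tau+\eta}g(\vartheta(s))\,ds-\vartheta(\tau+\eta)+\vartheta(\tau)=\eta\xi+o(\eta).$$

For large $j$, all these $z_t$ lie within $O(\eta)$ of $x$. Apply (16), divide by $\eta$, and let $\eta\downarrow0$. This gives $u^\top\xi\le0$ for every tangent vector $u$ at $x$. Both $d$ and $-d$ are tangent, so $d^\top\xi=0$.

The quotients $(\Gamma(x+\eta g(x))-x)/\eta$ are bounded, and any limit point $u$ as $\eta\downarrow0$ is tangent. Comparing the nearest point $\Gamma(x+\eta g(x))$ with $\vartheta(\tau+\eta)\in\Theta$ gives $\|g(x)-u\|\le\|\xi\|$. On the other hand,

$$\|g(x)-u\|^2=\|\xi\|^2+\|d-u\|^2+2\xi^\top(d-u)\ge\|\xi\|^2+\|d-u\|^2.$$

Hence $u=d$, and $\vartheta$ solves (15). Choosing $T_j=\tau_{t_j}$, with $\theta_{t_j}$ tending to a prescribed point of $\Lambda$, proves 1).

For 2), let $\Delta(\tau)=\operatorname{dist}(\bar\theta(\tau),\mathcal K)$. By 1) and the hypothesis, the closed set $\Lambda$ meets $\mathcal K$, so $\liminf\Delta=0$. Suppose that $\limsup\Delta>2\varepsilon>0$, and take $\delta$ from the definition of asymptotic stability. There are intervals $[T_j,T_j']$ with $T_j\to\infty$ on which $\Delta\ge\delta$, with $\Delta(T_j)=\delta$ and $\Delta(T_j')=2\varepsilon$.

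Along a subsequence, $T_j'-T_j\to T\in[0,\infty]$, and $\bar\theta(T_j+\cdot)$ tends to a solution starting at distance $\delta$ from $\mathcal K$. If $T<\infty$, this solution reaches distance $2\varepsilon$. If $T=\infty$, it never comes closer than $\delta$. Both cases contradict the choice of $\delta$, so $\Delta\to0$. ∎
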